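# Nonparametric Estimation of Stochastic Unit Root Models under Arbitrary Endogenous Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study autoregressions with two unobserved regimes and i.i.d. shocks, such as the stochastic unit root model. The regime may depend in any way on the past and on the current shock, and the process need not be stationary. Suppose that the regime means are known, that their gap is nowhere too flat, and that the shock density is bounded, with eventually monotone tails and a moment of some positive order. We show that the shock distribution can be estimated at rate $T^{-1/2+o(1)}$, uniformly over all switching rules. The factor $T^{o(1)}$ cannot be replaced by a power of $\log T$. It disappears for bounded shocks. If moreover the density is bounded below on its support, a known interval, and the gaps have a limiting distribution, we estimate linear forms with the variance that is efficient under Markov switching with interior probabilities. Separately, under conditions on the visits of the process to large values, we estimate the root of the mean-reverting regime without a switching equation. With three regimes, identification can fail.

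**Keywords:** Stochastic Unit Root, Endogenous Switching, Nonparametric Estimation, Efficiency.

**JEL classification:** C14, C22.

## 1 Introduction

Many economic series alternate between two dynamics, and the shock that moves the series may also trigger the change of regime. This is a concern for:

i) real exchange rates, which can wander like random walks until arbitrage or an intervention brings them back;

ii) asset prices, where bad news may both lower the price and end a bubble;

iii) interest rates, when the policy rule is revised in response to the current disturbance.

A basic model for such series is the stochastic unit root model of Gouriéroux and Robert (2006),

$$X_t=S_tX_{t-1}+\varepsilon_t,\qquad S_t\in\{0,1\},$$

where the regime $S_t$ is unobserved. Gagliardini and Gouriéroux (2007) include it among their models with one-dimensional functional parameters, for which they obtain one-dimensional convergence rates and efficient estimators of linear forms. In their specification $S_t$ is drawn with probability $\pi(X_{t-1})$, independently of $\varepsilon_t$. Their theory also requires smooth densities, geometric mixing and an invertible information operator. Yet the model was designed to generate strong persistence, and the examples above put the independence in doubt.

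Other approaches restrict the switching as well. Bec et al. (2008) use parametric likelihoods for the autoregressive conditional root model. Kim et al. (2008) and Chang et al. (2017) allow endogenous regimes within Gaussian specifications. Semiparametric location mixtures leave the shock density unknown, but take it to be the same conditionally on each regime (Bordes et al., 2006; Hunter et al., 2007; Gassiat and Rousseau, 2016). Nonparametric methods for null recurrent series rely on a Markov structure (Karlsen et al., 2007).

In this paper we ask what can be learned with no switching equation at all. The data may seem informative only when the two regimes almost coincide or are very far apart. Identification from such thin sets usually gives slow rates (Chamberlain, 1986; Khan and Tamer, 2010). There is, however, an exact restriction at every date:

$$X_t\equiv\varepsilon_t\pmod{X_{t-1}}.$$

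Each observation reveals the shock modulo a period that was known one date earlier. The periods are themselves generated by the shocks, and no switching rule can prevent them from varying.

Our main result (Proposition 6) uses these two facts to estimate the distribution of $\varepsilon_t$ at rate $T^{-1/2+o(1)}$, uniformly over switching rules. It covers two known regime means whose gap satisfies Assumption A.2, and every bounded density with eventually monotone tails and a moment of positive order. The estimator does not need to know the tails. A loss larger than every power of $\log T$ is unavoidable (Proposition 9). For bounded shocks there is no loss (Proposition 5), and under Assumption A.4 we attain the efficiency bound of the Markov model with interior switching probabilities (Proposition 8). We know of no earlier rates of this kind under unrestricted endogenous switching.

Several tools come from elsewhere. Periodization underlies the uncertainty principles of Benedicks (1985) and Nazarov (1993), and we use the quantitative Logvinenko–Sereda theorem of Kovrijkine (2001). Our recursion is a randomized Kaczmarz iteration (Strohmer and Vershynin, 2009). Using such an iteration to build predictable weights is close to the method of Deshpande et al. (2018) for adaptive linear models. The estimating equation of Section 6 is related to the quantogram of Kendall (1974).

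Section 2 presents the model. Section 3 bounds from below the information carried by the periods. Section 4 defines the estimator and gives its rates, and Section 5 deals with efficiency. Section 6 considers an unknown root and a third regime. Section 7 concludes. The longer proofs are in the Appendices.

## 2 Modeling two regimes without a switching equation

### 2.1 The model

We observe $X_0,\dots,X_T$, where

$$X_t=m_{S_t}(X_{t-1})+\varepsilon_t,\qquad S_t\in\{0,1\}.\tag{1}$$

Throughout, $c\in(0,1]$ is a constant and $|H|$ is the Lebesgue measure of a set $H$.

**Assumption A.1:** *For some filtration $(\mathcal F_t)$, $X_0$ is $\mathcal F_0$-measurable, $(S_t,\varepsilon_t)$ is $\mathcal F_t$-measurable, and $\varepsilon_t$ is independent of $\mathcal F_{t-1}$, with density $g$.*

Any sequence $(S_t)$ compatible with A.1 is called a switching rule.

**Assumption A.2:** *The Borel functions $m_0,m_1$ are known, and $|\{x:|m_1(x)-m_0(x)|\in H\}|\le |H|/c$ for every Borel set $H$.*

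**Assumption A.3:** *There is a nonincreasing function $\bar g$ such that*

$$g(x)+g(-x)\le\bar g(x)\le c^{-1}(1+x)^{-1-c}\quad\text{for }x\ge0,$$

*and $g(x)+g(-x)\ge c\,\bar g(x)$ for $x\ge1/c$.*

For small $c$, Assumption A.2 holds for any two affine functions with different slopes. Assumption A.3 holds for any bounded density with eventually monotone tails and a finite moment of positive order. This includes the Gaussian, Laplace, lognormal, Student and Cauchy densities, and all bounded densities with compact support.

We write $F$ for the c.d.f. of $\varepsilon_t$ and $G(h)=\int hg$ for a linear form. The tails are measured by

$$Q(L)=c^2\int_0^\infty\min\{\bar g(x),\bar g(L)\}\,dx=c^2\Big(L\bar g(L)+\int_L^\infty\bar g\Big).$$

This function is nonincreasing, and $Q(L)\le\min(1,2L^{-c})$.

### 2.2 Examples

**i) Stochastic unit root.** Here $m_0(x)=0$ and $m_1(x)=x$. The probability $\pi(X_{t-1})$ may be any measurable function. The process may be positive recurrent, null recurrent or transient.

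**ii) Thresholds, hidden states and breaks.** The regime may be a function of any number of lags, a hidden Markov chain, or a deterministic sequence.

**iii) Switching triggered by the shock.** One may have $S_t=1\{\varepsilon_t>Z_t\}$ for an unobserved threshold $Z_t$. The regime may also be chosen by an agent who sees $\varepsilon_t$ and wishes to mislead the econometrician.

### 2.3 The restrictions on the transition density

Put

$$Y_t=X_t-m_0(X_{t-1}),\qquad d_t=m_1(X_{t-1})-m_0(X_{t-1}),\qquad D_t=|d_t|.$$

Since $Y_t=\varepsilon_t+S_td_t$,

$$\varphi(Y_t)=\varphi(\varepsilon_t)\quad\text{for every function }\varphi\text{ of period }D_t.\tag{2}$$

Let $\tau_du(x)=u(x-d)$, and let $W_yu(x)=\sum_{j\in\mathbb Z}u(x+jy)$ be the periodization of $u$. Condition on the observed past, so that $d_t=d$ is fixed. If $\pi(e)$ is the probability of regime 1 given also $\varepsilon_t=e$, the density of $Y_t$ is

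$$f=g+(\tau_d-1)(\pi g).\tag{3}$$

**Lemma 1:** *Let $d\ne0$. Two densities $f,g$ satisfy (3) for some $\pi$ with values in $[0,1]$ if and only if $W_{|d|}f=W_{|d|}g$ and the function $q=\sum_{j\ge1}(f-g)(\cdot+jd)$ satisfies $0\le q\le g$. In that case $\pi g=q$.*

**Proof.** For integrable $u$, the series $\sum_j|u(x+jd)|$ converges a.e. If $W_{|d|}u=0$, then

$$v=\sum_{j\ge1}u(\cdot+jd)=-\sum_{j\ge0}u(\cdot-jd)\quad\text{solves}\quad(\tau_d-1)v=u.\tag{4}$$

Conversely, if $u=(\tau_d-1)v$ with $v$ integrable, then $W_{|d|}u=0$ and the series telescopes to $v$. Take $u=f-g$. ∎

Thus knowledge of $g$ also identifies the switching probability, including its dependence on the current shock.

## 3 The information operator

We write $\|\cdot\|$ for the $L^2$ norm with respect to Lebesgue measure, $\|\cdot\|_U$ for its restriction to a set $U$, and $\|\cdot\|_y$ for its restriction to $[0,y]$.

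### 3.1 A lower bound for averaged periodizations

For $0\le w<R$ and $\ell>0$, let $U=\{x:w<|x|\le R\}$ and

$$P_yr(x)=W_y(r1_U)(x)\;1\{\operatorname{dist}(x,y\mathbb Z)>w\}\;1\{y\ge\ell/2\}.\tag{5}$$

This function has period $y$ and vanishes on $[-w,w]$. The hole will keep the center of the distribution from adding noise when we work in the tails. A single periodization can annihilate $r$, but a family with dispersed periods cannot.

**Lemma 2:** *For every $K\ge1$ there is $s(K)\in(0,1/4)$ with the following property. If $R\le K\ell$, $w\le s(K)\ell$, and $\nu$ is a probability on $(0,\infty)$ with density at most $1/\ell$, then*

$$\int\|P_yr\|_y^2\,\nu(dy)\ge s(K)\|r\|_U^2,\qquad r\in L^2(U).$$

The next lemma shows that the process supplies such periods under every switching rule. From now on we use (5) with $\ell=L/B$, where $B=4/c^3$.

**Lemma 3:** *Assume A.1–A.3. For every $K\ge1$ there is $\sigma=\sigma(K,c)\in(0,1)$ such that, whenever $1\le L\le R\le KL$ and $w\le\sigma L$:*

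*i) $\|P_yr\|_y^2\le\sigma^{-1}\|r\|_U^2$, and $\|P_yr\|_J^2\le\sigma^{-1}\|P_yr\|_y^2$ for intervals $J$ of length at most $2R$;*

*ii) $\|r-\gamma P_yr\|_U^2\le\|r\|_U^2-\gamma\|P_yr\|_y^2$ for $0\le\gamma\le\sigma$;*

*iii) if $t\ge2$ and $r$ is $\mathcal F_{t-2}$-measurable, then*

$$\mathbb P\big(\|P_{D_t}r\|_{D_t}^2\ge\sigma\|r\|_U^2\mid\mathcal F_{t-2}\big)\ge\sigma Q(L),$$

*and the right side can be replaced by $\sigma$ if $L=1$;*

*iv) $G((P_yr)^2)\le C\|P_yr\|_y^2\,Q(w)/w$ if $w>0$, and $G((P_yr)^2)\le C\|P_yr\|_y^2$ if $w=0$, where $C$ depends only on $c$.*

**Proof of Lemmas 2 and 3.** See Appendix 1. ∎

### 3.2 Decomposition and invertibility

The following assumption is used only for efficiency.

**Assumption A.4:** *i) The density $g$ vanishes outside a known interval $J_0\subset[-1/c,1/c]$ of length $l_0$, and $g\ge c$ on $J_0$. ii) The empirical distribution of $\min(D_t,l_0)$, $t\le T$, converges weakly in probability to a nonrandom limit $\nu$.*

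Part ii) holds for stationary ergodic processes. It also holds, with $\nu$ concentrated at $l_0$, when the fraction of dates with $D_t<l_0$ tends to zero.

Let $\Pi_yk=W_y(kg)/W_yg$, with $0/0=0$. This is the conditional expectation of $k(\varepsilon_t)$ given $\varepsilon_t$ modulo $y$. It is an orthogonal projection for the inner product $\langle k,k'\rangle=G(kk')$, and it is the identity when $y\ge l_0$. The information operator is

$$I=\int\Pi_y\,\nu(dy).$$

Separating the term $j=0$ in $W_y(kg)$ gives a decomposition into local and integral components, as in Gagliardini and Gouriéroux (2007). The local component is $\alpha_0(x)=\int g(x)/W_yg(x)\,\nu(dy)$. Here invertibility can be proved.

**Lemma 4:** *Assume A.1–A.4. Then $\nu$ belongs to the weakly compact set $\mathcal N$ of probabilities on $[0,l_0]$ with density at most $2/c^2$ on $[0,l_0)$. The operator $I$ has an inverse that is bounded uniformly over $\nu\in\mathcal N$ and over weight functions $g$ with values in $[c,1/c]$ on $J_0$.*

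**Proof.** See Appendix 1. ∎

## 4 Recursive estimator

### 4.1 Definition of the estimator

To estimate $G(h)$, we decompose $h$ into periodic functions as the periods arrive. Start from $r_1=h$. At each date $t\ge2$, use $r_{t-1}$ and $D_t$ to choose a function $\varphi_t$ of period $D_t$. Put

$$r_t=r_{t-1}-\varphi_t,\qquad\widehat G(h)=\sum_{t=2}^T\varphi_t(Y_t).$$

By (2),

$$\widehat G(h)-G(h)=\sum_{t=2}^T[\varphi_t(\varepsilon_t)-G(\varphi_t)]-G(r_T).\tag{6}$$

The sum is a martingale, because $\varphi_t$ is $\mathcal F_{t-1}$-measurable. The residual $r_{t-1}$ depends only on earlier periods. It is therefore $\mathcal F_{t-2}$-measurable, as Lemma 3 requires.

### 4.2 Bounded shocks

Take $w=0$, $L=1$, $R=1/c$, the corresponding $\sigma$, and

$$\varphi_t=\gamma_tP_{D_t}r_{t-1},\qquad\gamma_t=\frac{2}{\sigma^2u_t},\qquad u_t=T-t+2\sigma^{-3}.$$

**Proposition 5:** *Assume A.1–A.3, with $g=0$ outside $[-1/c,1/c]$. For every switching rule, $T\ge2$ and $h\in L^2$,*

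$$\mathbb E\big[(\widehat G(h)-G(h))^2\mid\mathcal F_0\big]\le C\|h\|^2/T,$$

*where $C$ depends only on $c$.*

**Proof.** Let $e_t=\mathbb E[\|r_t\|_U^2\mid\mathcal F_0]$. Since $\gamma_t\le\sigma$, Lemma 3 ii) and iii) give

$$e_t\le(1-2/u_t)e_{t-1}\le(u_t/u_{t-1})^2e_{t-1}.$$

Hence $e_t\le(u_t/u_1)^2\|h\|^2$. By Lemma 3 i) and iv), the martingale in (6) has variance at most $C\sum_t\gamma_t^2e_{t-1}\le C\|h\|^2/T$. The last term has second moment at most $Ce_T\le C\|h\|^2/T^2$. ∎

### 4.3 General tails

With unbounded shocks, removing the residual on one interval creates a residual farther out. We remove it on successive rings $U$. Each ring requires longer periods, which are rarer, but the shocks that contribute noise there are rarer too. Appendix 2 selects the rings from the data so that these two effects almost cancel. Define

$$[h]_R=\sup_{a\in\mathbb R}\Big(\frac1R\int_a^{a+R}h^2\Big)^{1/2}.$$

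**Proposition 6 (main result):** *There are estimators $\widehat G_T(h)$ and $\widehat F_T$, constructed without knowledge of $g$, $c$ or the switching rule, with the following property. For all $c\in(0,1]$ and $\kappa>0$ there is $T(c,\kappa)$ such that, for $T\ge T(c,\kappa)$ and every process satisfying A.1–A.3,*

$$\mathbb P\Big(\sup_x|\widehat F_T(x)-F(x)|>T^{-1/2+\kappa}\Big)\le\frac1T,$$

*and, for every Borel function $h$ with $[h]_1<\infty$,*

$$\mathbb P\big(|\widehat G_T(h)-G(h)|>T^{-1/2+\kappa}[h]_1\big)\le\frac1T.$$

**Proof.** See Appendix 2. ∎

**Corollary 7:** *Assume A.1–A.3, and let $g$ be Hölder of known order $m$ near $x$. Then $g(x)$ can be estimated with error $O_p(T^{-m/(2m+1)+\kappa})$ for every $\kappa>0$, uniformly over switching rules. Under the assumptions of Proposition 5 one can take $\kappa=0$.*

**Proof.** Let $h$ be a bounded, compactly supported kernel of order at least $m$, centered at $x$, with bandwidth $b=T^{-1/(2m+1)}$. Then $G(h)-g(x)=O(b^m)$ and $[h]_1\le\|h\|=O(b^{-1/2})$. ∎

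## 5 Nonparametric efficiency for linear forms

### 5.1 An efficient estimator for bounded shocks

Under A.4 we estimate $G(h)$, for $h\in L^2(J_0)$, in three steps.

i) From the first $T_0=\lfloor\sqrt T\rfloor$ dates, compute by Proposition 5 a histogram with $\lfloor\sqrt{T_0}\rfloor$ equal cells. Truncate it to $[c,1/c]$ to get $\hat g$. Let $\hat\nu\in\mathcal N$ be closest to the empirical distribution of $\min(D_t,l_0)$, $t\le T_0$, in the bounded Lipschitz metric. These define $\widehat\Pi_y$, $\widehat I$ and $\hat k=\widehat I^{-1}h$.

ii) For $t>T_0$ put $\psi_t=\widehat\Pi_{D_t}\hat k$. On $J_0$ define $r_n=h-(n-T_0)^{-1}\sum_{T_0<t\le n}\psi_t$. Let $n^*$ be the first $n\ge T/2$ such that $T-n\le T\|r_n\|+\sqrt T$.

iii) Average $\psi_t(Y_t)$ over $T_0<t\le n^*$. Add the estimate of $G(r_{n^*})$ that Proposition 5 gives from $X_{n^*},\dots,X_T$. Call the result $\widetilde G(h)$.

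The last step removes the bias, so no convergence rate is needed in the first step or in A.4 ii).

**Proposition 8:** *Assume A.1–A.4, and put $V(h)=\langle h,I^{-1}h\rangle-G(h)^2$.*

*i) For every $h\in L^2(J_0)$, $\sqrt T(\widetilde G(h)-G(h))\xrightarrow{d}N(0,V(h))$.*

*ii) Suppose also that $\mathbb P(S_t=1\mid\mathcal F_{t-1},\varepsilon_t)=\pi(X_{t-1},\varepsilon_t)\in[c,1-c]$. In the model with $g$ and $\pi$ unknown, the limit distribution of any regular estimator of $G(h)$ has variance at least $V(h)$.*

**Proof.** See Appendix 3. ∎

If $\nu$ is concentrated at $l_0$, then $I$ is the identity and $V(h)=\operatorname{Var}h(\varepsilon_t)$, as if the shocks were observed. This is the case for a stochastic unit root process that spends a vanishing fraction of time in each bounded set.

### 5.2 The loss for unbounded shocks

**Proposition 9:** *Let $m_0(x)=0$, $m_1(x)=x$ and $X_0=0$. Under $\mathbb P_0$, let $g(x)=e^{-|x|}/2$ and let the $S_t$ be fair coin tosses independent of the shocks. For large $T$ there is a Markov model $\mathbb P_{1,T}$ such that both models satisfy A.1–A.3 with $c=1/4$, and every estimator $\widehat F(0)$ satisfies*

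$$\max_{\mathbb P\in\{\mathbb P_0,\mathbb P_{1,T}\}}\mathbb P\Big(|\widehat F(0)-F_{\mathbb P}(0)|\ge T^{-1/2}e^{\sqrt{\log T}/50}\Big)\ge\frac12-o(1).$$

**Proof.** See Appendix 3. ∎

## 6 Unknown root. Additional regimes

### 6.1 The root of the mean-reverting regime

Now let $m_1(x)=x$ and $m_0(x)=\rho x$, with $\theta=1-\rho>0$ unknown. This is the autoregressive conditional root model. Put

$$V_t=1-X_t/X_{t-1}=\theta(1-S_t)-\varepsilon_t/X_{t-1}.$$

The conditional mean of $\sin(2\pi V_t/\theta)$ is an odd function of $X_{t-1}$, whatever $g$ and the switching rule. It can therefore be eliminated by balancing positive and negative lags.

Divide each of $[L,2L]$ and $[-2L,-L]$ into $J$ equal cells. Retain date $t$ if $X_{t-1}$ is one of the first $N$ visits to a cell. With $n=2JN$, put

$$\Psi(a)=\frac1n\sum_{t\text{ retained}}\sin(2\pi V_t/a).$$

**Assumption A.5:** *$\mathbb E|\varepsilon_t|<\infty$, $N\to\infty$ and $N/J\to0$. With probability tending to one, every cell receives $N$ visits, and $S_t=0$ on at least a known fraction $p>0$ of the retained dates. The fixed level $L$ is at least $1000\,\mathbb E|\varepsilon_t|/(p\theta)$.*

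Let $\tilde\theta$ be the empirical quantile of order $1-p/2$ of the retained $V_t$. Let $\hat\theta$ be a zero of $\Psi$ in $[0.9\tilde\theta,1.1\tilde\theta]$. Let $\hat s^2$ be the average within-cell variance of $\sin(2\pi V_t/\hat\theta)$.

**Proposition 10:** *Under A.1 and A.5, $\hat\theta$ exists and is unique with probability tending to one. Moreover $\hat\theta-\theta=O_p(n^{-1/2})$, and*

$$\sqrt n\,\Psi'(\hat\theta)(\hat\theta-\theta)/\hat s\xrightarrow{d}N(0,1).$$

**Proof.** See Appendix 4. ∎

The condition on $S_t$ holds if $\mathbb P(S_t=0\mid\mathcal F_{t-1})\ge2p$ whenever $|X_{t-1}|\ge L$. Suppose also that, with probability tending to one, on a fixed fraction of dates the conditional density of $X_t$ exceeds a fixed positive constant on all cells. Then Chernoff's bound allows $J=\lfloor T^{2/3}\rfloor$ and $N=\lfloor c'T^{1/3}\rfloor$ for small $c'$, so the rate is $\sqrt T$.

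### 6.2 Three regimes

Three regime means need not lie on a lattice, and then (2) has no counterpart.

**Proposition 11:** *Let $X_t=\rho_{S_t}X_{t-1}+\varepsilon_t$ and $X_0=1$, with known roots $0$, $1/100$ and $\sqrt2/100$. There are two distinct densities on $[1,2]$, bounded above and away from zero, and two switching rules that give the same law to $(X_t)$.*

**Proof.** See Appendix 4. ∎

## 7 Concluding remarks

Under A.1–A.3, the shock distribution of a two-regime autoregression with known regime means can be estimated with the same rate exponent as if the shocks were observed. Exogeneity of the regimes, stationarity and mixing are not needed. The conclusion is specific to the lattice structure that two regimes always have.

Some questions remain. We have estimated $g$ with the root known, and the root with $g$ unknown, but have not established a rate for $g$ when the root is estimated. Efficiency is proved only under A.4. Finally, Proposition 6 settles the rate, but its constants are very large, and practical tuning needs further work.

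## Appendix 1: The information carried by the periods

### A.1.1 Proof of Lemma 2

We use Theorem 1 of Kovrijkine (2001). Suppose that $|\Omega\cap J|\ge\beta a$ for every interval $J$ of length $a$, and that $u\in L^2(\mathbb R)$ has its spectrum in an interval of length $b$. Then $\|u\|_\Omega\ge(\beta/C)^{C(ab+1)}\|u\|$, for an absolute constant $C$.

By rescaling, take $\ell=1$. Let $r$ vanish outside $U$. We first ignore the hole.

For $y\ge2K$ we have $\|W_yr\|_y=\|r\|$. Since $\nu(0,1/2)\le1/2$, either $\nu[2K,\infty)\ge1/4$ or $\nu[1/2,2K]\ge1/4$. In the second case, let $p$ be the density of $\nu$ restricted to $[1/2,2K]$. With $\hat r(\xi)=\int r(x)e^{-2\pi i\xi x}dx$, Parseval's identity gives

$$\|W_yr\|_y^2=\frac1y\sum_{j\in\mathbb Z}|\hat r(j/y)|^2.\tag{a.1}$$

Substituting $\xi=j/y$ in each term with $j\neq0$,

$$\int\|W_yr\|_y^2\,p(y)\,dy\ge\int|\hat r(\xi)|^2\omega(|\xi|)\,d\xi,\qquad\omega(\xi)=\frac1\xi\sum_{j\ge1}p(j/\xi).$$

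At most $2K\xi$ terms of the last sum are nonzero, so $\omega\le2K$. For $y\ge1/2$, an interval $J\subset(0,\infty)$ of length 4 contains at least $4y-1\ge2y$ points $j/y$. Hence $\int_J\omega\ge2\int p\ge1/2$. It follows that $|\{\omega\ge1/16\}\cap J|\ge1/(8K)$.

Kovrijkine's theorem now applies to $\hat r$ and $\Omega=\{\xi:\omega(|\xi|)\ge1/16\}$, with $a=8$. In both cases we get, for some $s_0(K)\in(0,1/4]$,

$$\int_{y\ge1/2}\|W_yr\|_y^2\,\nu(dy)\ge s_0(K)\|r\|^2.$$

Let $w\le1/4$. The hole removes $\int_{-w}^w|\sum_{0<|j|\le3K}r(x+jy)|^2dx$ from the integrand. The term $j=0$ is absent because $r=0$ on $[-w,w]$. Since $\int r(x+jy)^2\nu(dy)\le\|r\|^2$ for $j\ne0$, the Cauchy–Schwarz inequality bounds the average loss by $72K^2w\|r\|^2$. Take $s(K)=s_0(K)/(144K^2)$. ∎

### A.1.2 Proof of Lemma 3

Put $K'=BK$, so that $R\le K'\ell$. Let $s=s(K')$ and $\sigma=s/(10BK')$.

**i) and ii).** For $y\ge\ell/2$, an interval of length $2R$ is covered by at most $5K'$ periods. This gives i), with $5K'$ in place of $\sigma^{-1}$. Also $\int_UrP_yr=\|P_yr\|_y^2$. Expanding the square gives ii).

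**iii).** We first find a function $g_L\le g$ of mass $p_L\ge Q(L)/2$ with $g_L/p_L\le2/(c^2L)$. If $L\le2/c$, take $g_L=g$, so that $p_L=1$. If $L>2/c$, we may assume $Q(L)>0$, and we take

$$g_L(x)=\frac{g(x)}{g(x)+g(-x)}\,c\min\{\bar g(|x|),\bar g(L)\}\,1\{|x|\ge1/c\}.$$

By A.3, $g_L\le\min\{g,c\bar g(L)\}$. Its mass is at least $(c/2)(L\bar g(L)+\int_L^\infty\bar g)$. Both requirements follow.

Condition on $\mathcal F_{t-2}$, and weight each outcome by $g_L(\varepsilon_{t-1})/g(\varepsilon_{t-1})\le1$. Whichever regime is chosen, the weighted probability of $X_{t-1}\in H$ is at most

$$\sum_{i=0}^1\int_Hg_L(x-m_i(X_{t-2}))\,dx.$$

By A.2, the conditional law of $D_t$ therefore dominates $p_L\nu$, for a probability $\nu$ with density at most $4/(c^3L)=1/\ell$. Lemma 2 and the upper bound in i) give

$$\nu\{y:\|P_yr\|_y^2\ge(s/2)\|r\|_U^2\}\ge s/(10K').$$

This proves iii).

**iv).** We have $G((P_yr)^2)=\int_0^y(P_yr)^2W_yg$. Outside the hole, $W_yg\le2(\bar g(w)+y^{-1}\int_w^\infty\bar g)$. It remains to use $y\ge\ell/2\ge\max\{w,1/(2B)\}$. ∎

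### A.1.3 Proof of Lemma 4

The preceding argument with $g_L=g$ shows that $D_t$ has density at most $2/c^2$ for $t\ge2$. Hence $\nu\in\mathcal N$. For any $\nu\in\mathcal N$, spread its atom at $l_0$ over $[l_0,\infty)$ with density at most $2/c^2$. This leaves $I$ unchanged. Now

$$\langle k,Ik\rangle=\int\!\!\int_0^y\frac{(W_y(kg))^2}{W_yg}\,dx\,\nu(dy),$$

and $W_yg\le C$ for $y\ge c^2/4$. Lemma 2, with $w=0$ and $\ell=c^2/2$, gives $\langle k,Ik\rangle\ge\|kg\|^2/C\ge c\langle k,k\rangle/C$. Since $I$ is bounded and self-adjoint, the claim follows. ∎

## Appendix 2: Proof of Proposition 6

We first fix $c$ and $\kappa\in(0,1)$, and use observations $X_0,\dots,X_n$. Normalize $[h]_1=1$. Constants depend only on $(c,\kappa)$, probabilities are conditional on $\mathcal F_0$, and $n$ is large. Note that $[r]_{R'}\le[r]_R$ when $R'$ is a multiple of $R$.

Let $K_0=2$, and choose powers of two such that

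$$K_{i+1}\ge K_i\big(4/\sigma(K_i,c)\big)^{1/(c\kappa)}.\tag{a.2}$$

Put $i_*=\lceil1/\kappa\rceil$ and $K_*=K_{i_*}$.

### A.2.1 Removing the residual on one ring

A *pass* has parameters $(w,L,R,p)$. Here $R/L\le K_*$ is a power of two, $L\ge1$, $w\le\sigma L$ with $\sigma=\sigma(R/L,c)$, and $n^{-1/2}<p\le1$. It lasts $N=\lfloor n/(\log n)^4\rfloor$ dates and uses the step

$$\gamma=(\log n)^2/(pN)\le\sigma.$$

Write $e_t=\|r_t\|_U^2$ and $a_t=\|P_{D_t}r_{t-1}\|_{D_t}$. Call date $t$ *informative* if $a_t^2\ge\sigma e_{t-1}$. On informative dates take $\varphi_t=\gamma P_{D_t}r_{t-1}$, and otherwise take $\varphi_t=0$. The pass *succeeds* if it has at least $\sigma pN/2$ informative dates. Let $r^-$ and $r^+$ be the residuals before and after the pass.

**Lemma A.1:** *i) The residual is unchanged on $[-w,w]$. After a success, $\|r^+\|_U^2\le e^{-\sigma^2(\log n)^2/2}\|r^-\|_U^2$.*

*ii) $[r^+]_R\le(4/\sigma)[r^-]_R$.*

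*iii) $\sum_tG(\varphi_t^2)\le C\gamma R[r^-]_R^2\,Q(w)/w$, where $Q(w)/w$ is replaced by 1 if $w=0$.*

*iv) If $p\le Q(L)$ or $L=1$, the conditional probability of failure is at most $e^{-\sigma pN/8}$.*

**Proof.** On an informative date, Lemma 3 ii) gives

$$e_{t-1}-e_t\ge\gamma a_t^2\ge\gamma\sigma e_{t-1}.$$

Together with (5), this proves i). If $e_{t-1}>0$, it also gives

$$\gamma a_t\le\frac{e_{t-1}-e_t}{\sqrt{\sigma e_{t-1}}}\le2\sigma^{-1/2}(\sqrt{e_{t-1}}-\sqrt{e_t}).$$

If $e_{t-1}=0$, the update is zero. By Lemma 3 i), on any interval $J$ of length $R$ we get $\sum_t\|\varphi_t\|_J\le2\sigma^{-1}\|r^-\|_U$. Since $\|r^-\|_U^2\le2R[r^-]_R^2$, ii) follows.

The sum of $\gamma^2a_t^2$ over informative dates is at most $\gamma\|r^-\|_U^2$. With Lemma 3 iv) this gives iii).

Under the condition in iv), Lemma 3 iii) shows that the number of informative dates stochastically dominates a binomial variable with parameters $N$ and $\sigma p$. Apply Chernoff's bound. ∎

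### A.2.2 Choice of the rings

We maintain a nonincreasing function $\widehat Q$, initially $\widehat Q(x)=\min(1,x^{-c})$. Thus $Q\le2\widehat Q$ at the start. Given $\widehat Q$, let $M$ be the smallest power of two with $\widehat Q(M)\le n^{-1/2}$. Since $\widehat Q$ will only decrease, $M\le2n^{1/(2c)}$.

We plan the passes from the outside, starting with $R=M$. If $R>K_*$, the values $\widehat Q(R/K_i)$, $0\le i\le i_*$, all lie in $(n^{-1/2},1]$. Hence some $i<i_*$ satisfies

$$\widehat Q(R/K_{i+1})\le n^\kappa\widehat Q(R/K_i).\tag{a.3}$$

Take the first such $i$, and plan the pass

$$w=R/K_{i+1},\qquad L=R/K_i,\qquad p=\widehat Q(L).$$

It is admissible by (a.2). Then replace $R$ by $w$ and continue. Once $R\le K_*$, plan the central pass $(0,1,R,1)$ and stop. The $O(\log n)$ rings partition $[-M,M]$ up to a null set.

An *attempt* starts from the residual $h$ and runs these passes on fresh dates, from the center outward. There are three outcomes.

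i) If all passes succeed, return the sum of $\varphi_t(Y_t)$ over this attempt.

ii) If the central pass fails, return zero.

iii) If another pass fails, replace $\widehat Q(x)$ by $\min\{\widehat Q(x),p/2\}$ for $x\ge L$, and begin a new attempt.

There are $O(\log n)$ possible values of $L$. Each can fail only $O(\log n)$ times, because $p>n^{-1/2}$. Thus there are $O((\log n)^2)$ attempts and $O((\log n)^3)$ passes, and dates $2,\dots,n$ suffice. The pass in force at date $t$ is determined by $D_2,\dots,D_{t-1}$, so it is $\mathcal F_{t-2}$-measurable.

By Lemma A.1 iv), with probability $1-o(1)$ no central pass fails and every failure has $Q(L)<p$. On this event $Q\le2\widehat Q$ holds throughout, because $Q$ is nonincreasing, and the procedure ends in outcome i).

### A.2.3 Variance and bias

By Lemma A.1 ii) and (a.2), a noncentral pass multiplies the local norm of the residual by at most $(R/w)^{c\kappa}$. These ratios telescope. Before and after every pass we therefore have

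$$[r]_R\le CM^{c\kappa}\le Cn^{\kappa/2}.\tag{a.4}$$

Consider an attempt that begins with $Q\le2\widehat Q$, which is a predictable condition. By (a.3), $Q(w)\le2n^\kappa p$ in each noncentral pass. Also $R/w\le K_*$. Lemma A.1 iii) gives, for every pass including the central one,

$$\sum_tG(\varphi_t^2)\le C\gamma p\,n^{2\kappa}\le C(\log n)^6n^{2\kappa-1}.$$

Apply Chebyshev's inequality to the martingale in (6) for each such attempt. The probability that any of these martingales ends above $n^{-1/2+2\kappa}/2$ in absolute value is at most $C(\log n)^9n^{-2\kappa}$.

Let $r$ be the final residual of the successful attempt. Later passes leave earlier rings unchanged. By Lemma A.1 i) and (a.4), $\int_{-M}^M|r|g$ is thus smaller than any fixed power of $1/n$. Outside this interval,

$$\int_{|x|>M}|r|g\le2[r]_M\sum_{j\ge1}M\bar g(jM)\le C[r]_MQ(M)\le Cn^{-1/2+\kappa/2}.$$

Consequently the error exceeds $n^{-1/2+2\kappa}$ with probability at most $1/8$, for all $n\ge n(c,\kappa)$.

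### A.2.4 Conclusion

Divide the sample into $b=\lceil(\log T)^2\rceil$ consecutive blocks of length $n=\lfloor T/b\rfloor$, and take the median of the $b$ estimates. The bound $1/8$ holds conditionally on the past at the start of each block. At least half of the blocks therefore err with probability at most $2^b8^{-b/2}=2^{-b/2}$.

For the c.d.f., apply this to $h=1_{(-\infty,x]}$ at the points $x\in T^{-1}\mathbb Z$ with $|x|\le T^{1/c}$, and interpolate by a step function. By A.3, $F$ varies by at most $C/T$ between adjacent points and beyond the extreme points. There are polynomially many points, so a union bound applies. Running the construction with $\kappa/3$ in place of $\kappa$ proves both claims for an estimator that depends on $(c,\kappa)$.

Finally, let the estimator for $c=\kappa=1/j$ be valid for $T\ge T_j$, with $T_j$ strictly increasing. Use it when $T_j\le T<T_{j+1}$. Assumptions A.2 and A.3 weaken as $c$ decreases, so this single estimator has the stated property. ∎

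## Appendix 3: Efficiency and lower bounds

### A.3.1 Proof of Proposition 8 i)

Norms are taken on $J_0$, and limits are in probability. Proposition 5 gives $\|\hat g-g\|\to0$, and A.4 gives $\hat\nu\to\nu$. For bounded $k$,

$$\widehat\Pi_yk-\Pi_yk=\frac{\Pi_y[(k-\Pi_yk)(\hat g/g-1)]}{\Pi_y(\hat g/g)}.$$

The denominator is at least $c^2$, so $\sup_y\|\widehat\Pi_yk-\Pi_yk\|\to0$. The operators are uniformly bounded, so this extends to all $k\in L^2(J_0)$.

The map $y\mapsto\Pi_yk$ is bounded and continuous on $(0,l_0]$. This follows from continuity of translations, first for bounded $k$ and then by approximation. Since $\nu\{0\}=0$, we get $\widehat Ik\to Ik$. Now let $k=I^{-1}h$. Lemma 4 gives $\hat k-k=\widehat I^{-1}(I-\widehat I)k\to0$, and hence

$$\sup_y\|\widehat\Pi_y\hat k-\Pi_yk\|\to0.\tag{a.5}$$

By A.4, $\|r_{\lfloor aT\rfloor}\|\to0$ for each $a\in(0,1]$. Also $\|r_n-r_{n-1}\|\le C/T$ for $n\ge T/2$. Thus $\max_{T/2\le n\le T}\|r_n\|\to0$ and $n^*/T\to1$.

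With probability tending to one, the stopping condition was checked and failed at $n^*-1$. Then $T-n^*\ge T\|r_{n^*}\|+\sqrt T-C$. By Proposition 5, the conditional mean squared error of the correction in step iii) is at most $C\|r_{n^*}\|/T=o_p(1/T)$.

Combining this with (2) and (a.5), and bounding the conditional variances of the omitted martingale terms, gives

$$\sqrt T(\widetilde G(h)-G(h))=\frac1{\sqrt T}\sum_{t=2}^T[\Pi_{D_t}k(\varepsilon_t)-G(k)]+o_p(1).$$

We have $G(k)=G(Ik)=G(h)$, so the average conditional variance tends to $\langle k,Ik\rangle-G(h)^2=V(h)$. Conditional expectations of a fixed square integrable variable are uniformly square integrable, which gives the Lindeberg condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) concludes. ∎

### A.3.2 Least favorable perturbations and proof of Proposition 8 ii)

Let $g$ satisfy A.4 i), or be the Laplace density, and let $\pi\in[c,1-c]$. Take a bounded $k$ with $G(k)=0$, and put $g_\eta=g(1+\eta k)$. For a gap $d\ne0$, let $s=\Pi_{|d|}k$. The function $u=g(s-k)$ has zero periodization. Let $v$ be given by (4). Since $s$ is periodic, (3) gives

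$$f(1+\eta s)=g_\eta+(\tau_d-1)q_\eta,\qquad q_\eta=\pi g(1+\eta s)+\eta v.\tag{a.6}$$

In both cases $|v|\le C\|k\|_\infty(1+1/|d|)g$. For the Laplace density, use whichever series in (4) moves away from the origin. Under A.4 i), one series vanishes when $x\notin J_0$, and each has at most $1+l_0/|d|$ nonzero terms.

Hence $0\le q_\eta\le g_\eta$, provided that $|\eta|\|k\|_\infty$ is small and $|d|\ge C|\eta|\|k\|_\infty$. For these gaps use the switching probability $q_\eta/g_\eta$. For the remaining gaps keep $\pi$.

This defines a Markov model with shock density $g_\eta$. Its likelihood ratio for the observations is $\prod_t(1+\eta s_t)$, where the $s_t$ are martingale differences bounded by $\|k\|_\infty$. Moreover $s_t=\Pi_{D_t}k(\varepsilon_t)$, except on an event of probability $O(|\eta|\|k\|_\infty)$ for each $t\ge2$.

Under A.4, with $\eta=a/\sqrt T$, a Taylor expansion and the martingale central limit theorem give local asymptotic normality, with information $\langle k,Ik\rangle$. The derivative of $G(h)$ along this model is $\langle h,k\rangle$. By Hájek's convolution theorem (van der Vaart, 1998, Chapters 8 and 9), a regular estimator has limiting variance at least $\langle h,k\rangle^2/\langle k,Ik\rangle$. The supremum over bounded centered $k$ is $V(h)$. ∎

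### A.3.3 Proof of Proposition 9

Put $j=\lfloor\sqrt{(\log T)/12}\rfloor$. Let $b$ be the density of a sum of $j$ independent uniform variables on $[-j,j]$, and let $\delta=b'$. Then $b$ is symmetric, unimodal and supported in $[-j^2,j^2]$. For $j\ge2$,

$$b(0)\ge\frac1{2j^2},\qquad\|\delta\|_\infty\le\frac1{4j^2},\qquad\int|\delta|\le\frac1j,\qquad|\hat\delta(\xi)|\le\frac{(2\pi j|\xi|)^{1-j}}j.$$

Apply Section A.3.2 with $k=\delta/g$ and $\eta=T^{-1/2}e^{j/13}$. Since $\|k\|_\infty\le e^{j^2}\le T^{1/12}$, we have $g/2\le g_\eta\le3g/2$ for large $T$. Thus A.3 holds with $\bar g(x)=3e^{-x}/2$ and $c=1/4$.

Since $W_yg\ge e^{-y/2}/2$,

$$G((\Pi_yk)^2)\le2e^{y/2}\|W_y\delta\|_y^2.$$

For $y\le j$, (a.1) and $\hat\delta(0)=0$ give $\|W_y\delta\|_y^2\le4(2\pi)^{2-2j}$. For $y>j$, we have $\|W_y\delta\|_y^2\le\|W_y\delta\|_\infty\int|\delta|\le1$. In both cases

$$G((\Pi_yk)^2)\le Ce^{-j/6}e^{2y/3}.$$

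Under $\mathbb P_0$, $\mathbb Ee^{\pm2X_t/3}=\frac9{10}(1+\mathbb Ee^{\pm2X_{t-1}/3})\le9$. Use $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. The Kullback–Leibler divergence of the two laws of the sample is then at most

$$CT\eta^2e^{-j/6}+CT(\eta\|k\|_\infty)^3+(\eta\|k\|_\infty)^2=o(1).$$

By Pinsker's inequality, their total variation distance tends to zero. Their values of $F(0)$ differ by $\eta b(0)$, which exceeds $2T^{-1/2}e^{\sqrt{\log T}/50}$ for large $T$, because $13\sqrt{12}<50$. No estimate can be within the stated distance of both values. ∎

## Appendix 4: Unknown root and three regimes

### A.4.1 Proof of Proposition 10

Averages are over retained dates, and inequalities hold with probability tending to one. Retention is predictable, so the law of large numbers applies to the retained shocks. The average of $z_t=|\varepsilon_t/X_{t-1}|$ is thus at most $p\theta/500$. At most a fraction $p/5$ of the $z_t$ exceed $\theta/100$. Hence $\tilde\theta/\theta\in[0.99,1.01]$.

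On the search interval, $\theta/a\in[0.9,1.13]$, so $\cos(2\pi\theta/a)\ge1/2$. Therefore

$$V_t\cos(2\pi V_t/a)\ge\theta(1-S_t)/2-9z_t.$$

Averaging gives $-\Psi'(a)\ge p/\theta$ throughout this interval, which contains $[0.92\theta,1.08\theta]$.

At the true value, $\sin(2\pi V_t/\theta)=-\sin(2\pi\varepsilon_t/(\theta X_{t-1}))$. Let $\mu(X_{t-1})$ and $v(X_{t-1})$ be its conditional mean and variance. On $\{|y|\ge L\}$, $\mu$ is odd and Lipschitz, and $v$ is even, continuous and positive. Mirror cells have equal counts, so the average of $\mu(X_{t-1})$ is $O(1/J)=o(n^{-1/2})$. The average of $v(X_{t-1})$ tends to $s^2=L^{-1}\int_L^{2L}v$.

The martingale central limit theorem gives $\sqrt n\,\Psi(\theta)\xrightarrow{d}N(0,s^2)$. With the bound on $\Psi'$, this proves existence, uniqueness and the rate.

For $a$ between $\theta$ and $\hat\theta$, the difference $|\Psi'(a)-\Psi'(\theta)|$ is at most a constant times the average of

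$$|V_t|\min\{1,(1+|V_t|)|\hat\theta-\theta|\}.$$

This average is $o_p(1)$, because $|V_t|\le\theta+|\varepsilon_t|/L$ and $\varepsilon_t$ is integrable.

Within each cell, the martingale parts of the sums of the sines at $\theta$, and of their squares, have second moment at most $N$. The average within-cell variance therefore tends to $s^2$. Replacing $\theta$ by $\hat\theta$ changes it by $O_p(|\hat\theta-\theta|)$. The mean value theorem concludes. ∎

### A.4.2 Proof of Proposition 11

Let $g$ be uniform on $[1,2]$, and draw the three regimes with equal probabilities, independently of the shocks. The process stays in $[1,3]$. For $y\in[1,3]$ put $a=y/100$ and $b=\sqrt2a$. Fix a nonzero $C^\infty$ function $\delta$ with integral zero and support in $[1.4,1.6]$.

Since $\operatorname{dist}(j\sqrt2,\mathbb Z)\ge1/(4|j|)$, the series

$$A(x)=\sum_{j\ne0}\frac{\hat\delta(j/a)}{a\,(e^{-2\pi ij\sqrt2}-1)}\,e^{2\pi ijx/a}$$

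converges absolutely, uniformly in $y$. It is real, has period $a$, and solves $(\tau_b-1)A=W_a\delta$.

Put $q_2=A1_{[1.5,\,1.5+a)}$. Then $\delta-(\tau_b-1)q_2$ is supported in $[1.4,1.6]$ and has zero periodization modulo $a$. By (4),

$$\delta=(\tau_a-1)q_1+(\tau_b-1)q_2,$$

where $q_1,q_2$ are supported in $[1.4,1.6]$ and bounded uniformly in $y$.

For small $\eta>0$, use the density $g+\eta\delta$. Choose regime $i\in\{1,2\}$ with probability $(g/3-\eta q_i)/(g+\eta\delta)$, evaluated at the current shock. The transition density is

$$g+\eta\delta+(\tau_a-1)(g/3-\eta q_1)+(\tau_b-1)(g/3-\eta q_2),$$

which does not depend on $\eta$. ∎
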